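# Short Proofs of Stability and Drift in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Ahn, and Sra (NeurIPS 2023) attribute two effects to the normalization in Sharpness-Aware Minimization (SAM): i) stability, and ii) drift along a set of minima. We give a short, self-contained proof of the SAM theorem behind each effect. Their stability bound for $\alpha$-strongly-convex, $\beta$-smooth losses is stated for all learning rates $\eta<2/\beta$ and *is false in that generality*. For a positive perturbation radius, it holds exactly when $\eta\le 2/(\alpha+\beta)$. We prove it on this entire range with the original constants, and a change of parameter gives a sharp replacement on the remaining range. For their drift theorem, a monotone linear quantity reduces a proof with nine lemmas to half a page.

## 1 Introduction

Given a loss $\mathcal L$, a learning rate $\eta>0$, and a perturbation radius $\rho\ge0$, *Sharpness-Aware Minimization (SAM)* (Foret et al., 2021) iterates

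$$
w_{t+1}=w_t-\eta\nabla\mathcal L\Big(w_t+\rho\frac{\nabla\mathcal L(w_t)}{\|\nabla\mathcal L(w_t)\|}\Big).\tag{1}
$$

We take the perturbation to be zero at a stationary point. Deleting the denominator gives *Un-normalized SAM (USAM)* (Andriushchenko and Flammarion, 2022):

$$
w_{t+1}=w_t-\eta\nabla\mathcal L\big(w_t+\rho\nabla\mathcal L(w_t)\big).\tag{2}
$$

Our main subject is Theorem 1 of Dai et al. (2023), which separates the two methods. Let $\mathcal L$ be $\alpha$-strongly-convex and $\beta$-smooth with minimizer $w^\star$, and write $\Delta_t=\mathcal L(w_t)-\mathcal L(w^\star)$. The theorem asserts that USAM can diverge once $\eta>2/(\beta+\rho\beta^2)$, whereas for every $\eta<2/\beta$ SAM obeys

$$
\Delta_t\le\big(1-\alpha\eta(2-\eta\beta)\big)^t\Delta_0+\frac{\eta\beta^3\rho^2}{2\alpha(2-\eta\beta)}\qquad\text{for all }t.\tag{3}
$$

Their other principal result on SAM (Theorem 4 there) shows that it travels along the minima of a single-neuron network toward the origin. We ask:

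> ***How little is needed to prove that SAM is stable and that it drifts?***

### 1.1 A Motivating Example and Our Contributions

Take $\mathcal L(w)=w^2/2$, $\rho=1$, $\eta=3/2$, and $w_0=3$. SAM alternates between $3$ and $-3$, so its loss is always $9/2$. Yet (3) predicts $\Delta_1\le 21/8$.

The published proof multiplies an inequality by $\eta-\eta^2\beta$ and keeps its direction, which is justified only for $\eta\le1/\beta$. A new proof must therefore also settle where (3) is true.

1. **Stability (Section 2).** We prove (3) for every $(\alpha,\beta,\eta,\rho)$ for which it is true, and we give a sharp bound in all other cases with $\eta<2/\beta$. The conclusion that SAM is stable throughout the stable range of gradient descent (GD) thus survives. We work directly from the definitions of smoothness and strong convexity with their squares completed. The range $\eta\le1/\beta$ then takes a single chain of inequalities.

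2. **Drift (Section 3).** We prove all three phases of the single-neuron theorem under weaker assumptions on the loss. The main observation is that the gap between the two weights never shrinks in the first phase. This removes the approximate conservation law, the auxiliary time horizon, and the bootstrap of the original proof.

### 1.2 Related Work

**Convergence of SAM.** For $\eta\le1/\beta$ we use the same facts as Dai et al. (2023), and only the calculation is shorter. One of these facts, the alignment of the perturbed gradient with the gradient, appears in Andriushchenko and Flammarion (2022). Khanh et al. (2024) treat SAM as GD with a bounded error, as we do.

Si and Yun (2023) obtain a better best-iterate rate for a tuned $\eta\le1/(2\beta)$, and Oikonomou and Loizou (2025) handle Polyak–Łojasiewicz losses with small $\eta$ and $\rho$. Adly and Le (2026, Lemma 1) give a very short descent inequality for $\eta\le1/\beta$. It leads to the additive term $\beta^2\rho^2/(2\alpha)$, which matches (3) only at $\eta=1/\beta$. The two-cycle in our counterexample is the one that Bartlett et al. (2023) found for quadratics at small learning rates. We know of no earlier determination of the range of (3).

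**Sharp Analysis of GD.** Inequality (8) below is the interpolation inequality of Taylor et al. (2017) between a point and the minimizer; we derive it in one line. The threshold $2/(\alpha+\beta)$ is familiar from the exact rates for GD without errors (Taylor et al., 2018).

**Drift Along Minima.** Bartlett et al. (2023) and Wen et al. (2023) describe the drift of SAM toward flatter minima. The single-neuron model and the use of the nearly conserved quantity $y^2-x^2$ in it come from Ahn et al. (2023). From Dai et al. (2023) we retain the three phases, the observation that each weight steps toward zero, and the estimate for the middle phase.

## 2 A Short Proof of Stability

### 2.1 Strongly Convex and Smooth Losses

**Theorem 1 (Stability).** *Let $0<\alpha\le\beta$ and $\rho\ge0$, and let $\mathcal L:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly-convex and $\beta$-smooth.*

1. ***SAM.*** *Let $0<\eta<2/\beta$. If $\eta\le2/(\alpha+\beta)$ or $\rho=0$, then (3) holds.*

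2. ***SAM with large learning rates.*** *If $2/(\alpha+\beta)<\eta<2/\beta$, then*
$$
\Delta_t\le(\eta\beta-1)^t\Delta_0+\frac{\eta^2\beta^3\rho^2}{2(2-\eta\beta)^2}\qquad\text{for all }t.\tag{4}
$$

3. ***USAM.*** *On the loss $\frac\beta2\|w\|^2$, USAM with $\eta>2/(\beta+\rho\beta^2)$ diverges from every $w_0\ne0$.*

Smoothness gives one paraboloid above the loss touching it at the current iterate, and another touching it at the minimizer. The first is enough when $\eta\le 1/\beta$. For longer steps we average the two.

**Proof.** Replace $\mathcal L$ by $(\mathcal L(w^\star+\cdot)-\mathcal L(w^\star))/\beta$ and $(\alpha,\eta)$ by $(\alpha/\beta,\eta\beta)$. This only translates the SAM iterates, so in items 1 and 2 we may assume $\beta=1$, $w^\star=0$, and $\mathcal L(0)=0$. Put

$$
r=1-\alpha\eta(2-\eta),\qquad A=\frac{\eta\rho^2}{2\alpha(2-\eta)}.
$$

We show that each step $w\mapsto w^+$ satisfies $\mathcal L(w^+)\le\lambda\mathcal L(w)+(1-\lambda)A$ for a fixed $\lambda\in[0,r]$. Iterating gives $\Delta_t\le\lambda^t\Delta_0+A$, and hence (3).

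Write $g=\nabla\mathcal L(w)$ and $w^+=w-\eta(g+e)$. The gradient is $1$-Lipschitz and monotone, so $\|e\|\le\rho$ and $\langle g,e\rangle\ge0$. With their squares completed, smoothness and strong convexity at $w$ say that for all $b$ and $z$,

$$
\mathcal L(w-g+b)\le\mathcal L(w)-\tfrac12\|g\|^2+\tfrac12\|b\|^2,\tag{5}
$$

$$
\|g\|^2\ge2\alpha\big(\mathcal L(w)-\mathcal L(z)\big)+\|g+\alpha(z-w)\|^2.\tag{6}
$$

Smoothness at the minimizer says that

$$
\mathcal L(b)\le\tfrac12\|b\|^2.\tag{7}
$$

*Item 1 when $\eta\le1$ or $\rho=0$.* Take $b=(1-\eta)g-\eta e$ in (5) and $z=0$ in (6). The cross term in $\|b\|^2$ is nonpositive, so

$$
\mathcal L(w^+)\le\mathcal L(w)-\tfrac12\eta(2-\eta)\|g\|^2+\tfrac12\eta^2\rho^2\le r\mathcal L(w)+(1-r)A.
$$

*Item 1 when $1<\eta\le2/(1+\alpha)$.* Let $\lambda=1-\alpha\eta$, so that $0<\eta-1\le\lambda<1-\alpha\le r$. Define $k$ by $g=\alpha w+(1-\alpha)k$. Then $g+\alpha(k-w)=k$, so (6) and (7) at the point $k$ give $\|g\|^2\ge2\alpha\mathcal L(w)+(1-\alpha)\|k\|^2$. Equivalently,

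$$
\mathcal L(w)-\tfrac12\|g\|^2\le(1-\alpha)\big(\mathcal L(w)-\tfrac12\|k\|^2\big).\tag{8}
$$

Set $\theta=\lambda/(1-\alpha)\in(0,1)$ and $b=(1-\eta)k-\eta e$. Then $w^+=\lambda(w-k)+b=\theta(w-g)+b$, and

$$
\begin{aligned}
\mathcal L(w^+)&\le\theta\,\mathcal L(w-g+b)+(1-\theta)\,\mathcal L(b)&&\text{by convexity}\\
&\le\lambda\mathcal L(w)-\tfrac\lambda2\|k\|^2+\tfrac12\|b\|^2&&\text{by (5), (7), (8).}
\end{aligned}
$$

Convexity of $\|\cdot\|^2$ with weights $\eta-1$ and $2-\eta$ gives

$$
\|b\|^2\le(\eta-1)\|k\|^2+\frac{\eta^2\rho^2}{2-\eta}\le\lambda\|k\|^2+2(1-\lambda)A.
$$

Thus $\mathcal L(w^+)\le\lambda\mathcal L(w)+(1-\lambda)A$.

*Item 2.* The loss is also strongly convex with the smaller modulus $\alpha'=2/\eta-1>0$, and $1<\eta=2/(1+\alpha')$. Apply the preceding case with $\alpha'$. It has $\lambda=\eta-1$ and $A=\eta^2\rho^2/(2(2-\eta)^2)$, which is (4).

*Item 3.* On this loss, (2) reads $w_{t+1}=(1-\eta(\beta+\rho\beta^2))w_t$, and the multiplier is less than $-1$. ∎

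### 2.2 The Range of Learning Rates Is Exact

**Proposition 2 (Sharpness).** *Let $\rho>0$ and $2/(\alpha+\beta)<\eta<2/\beta$. On $\mathcal L(w)=\frac\beta2\|w\|^2$, from any $w_0\neq0$, the loss of SAM converges to the additive term in (4). Moreover, (3) fails for all large $t$.*

**Proof.** Since $\eta\beta>1$, the update (1) gives $\|w_{t+1}\|=(\eta\beta-1)\|w_t\|+\eta\beta\rho$. Therefore

$$
\|w_t\|=R+(\eta\beta-1)^t\big(\|w_0\|-R\big),\qquad R=\frac{\eta\beta\rho}{2-\eta\beta}.
$$

Hence $\Delta_t\to\beta R^2/2$, the additive term in (4). This exceeds the limit of the right side of (3) by the factor $\alpha\eta/(2-\eta\beta)>1$. ∎

Taking $\|w_0\|>R$ shows that, with this additive term, the rate $\eta\beta-1$ cannot be improved either. The same trajectory occurs on the first axis for $\frac12(\beta x^2+\alpha y^2)$, so (3) also fails when $\alpha$ is required to be the best modulus of strong convexity.

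## 3 A Short Proof of Drift Near Minima

### 3.1 The Single-Neuron Linear Network Model

Consider $\mathcal L(x,y)=\ell(xy)$, where $\ell$ is even and differentiable and, for some $c>0$,

$$
\tfrac12\min\{s,c\}\le\ell'(s)\le1\qquad\text{for all }s\ge0.\tag{9}
$$

The minima of $\mathcal L$ are the two coordinate axes. Condition (9) follows from Assumptions (A1) and (A3) of Dai et al. (2023). We need neither convexity of $\ell$ nor their Assumption (A2). As they do, we assume that no iterate lies exactly on an axis, where the normalized gradient is undefined.

### 3.2 SAM Reaches a Neighborhood of the Origin

**Theorem 3 (Drift).** *Let $y_0>x_0>0$ and $\delta=y_0-x_0$. Suppose that $0<\eta\le\frac12$ and $0<\rho\le\delta$, and put*

$$
B=\max\{c/\delta,\ \eta(y_0+\rho)\}.
$$

*Let $t_1$ be the first time that $x_t\le B$, and $t_2$ the first time that $y_t\le B$. Then $t_1\le t_2<\infty$, and SAM passes through three phases.*

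1. ***Initial Phase.*** *For $t<t_1$, we have $y_t\ge\delta$ and $x_{t+1}\le x_t-\frac c2\eta y_t$. In particular, $t_1\le\lceil 2x_0/(c\eta\delta)\rceil$.*

2. ***Middle Phase.*** *For $t\ge t_1$, we have $|x_t|\le B$. Whenever $y_t\ge|x_t|$, and in particular for $t_1\le t<t_2$,*
$$
y_{t+1}\le y_t-\min\Big\{\frac{\eta\rho^2}{2}\,y_t,\ \frac{c\eta\rho}{2\sqrt2}\Big\}.\tag{10}
$$

3. ***Final Phase.*** *For $t\ge t_2$, we have $|x_t|,|y_t|\le B$.*

Dai et al. (2023) take $y_0^2-x_0^2=\gamma/\eta$ and $y_0^2=C\gamma/\eta$, where $\gamma$ and $C$ are constants, $\eta$ is small, and $\rho=O(1)$. Then $\delta=\Theta(\eta^{-1/2})$, so our hypotheses hold and $B=O(\sqrt\eta+\eta\rho)$. The first phase lasts $O(1/\eta)$ steps, during which $y_t=\Omega(\eta^{-1/2})$ and $x_t$ drops by $\Omega(\sqrt\eta)$ per step.

Their final phase begins when $y_t\le|x_t|$, which cannot happen before $t_2$. Theorem 3 therefore contains their drift theorem. Appendix A makes the comparison with its formal version.

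**Proof.** At an iterate $(x,y)$, put

$$
n=\sqrt{x^2+y^2},\qquad X=|x|+\frac{\rho|y|}{n},\qquad Y=|y|+\frac{\rho|x|}{n},\qquad\tau=\eta\,\ell'(XY)\in(0,\eta].
$$

We have $\nabla\mathcal L(x,y)=\ell'(xy)(y,x)$, and $\ell'$ is odd and positive on $(0,\infty)$. Hence the perturbed point in (1) is $(\operatorname{sign}(x)X,\ \operatorname{sign}(y)Y)$, and

$$
x^+=x-\operatorname{sign}(x)\,\tau Y,\qquad y^+=y-\operatorname{sign}(y)\,\tau X.\tag{11}
$$

*A small coordinate stays small.* In the square $[-y_0,y_0]^2$, each coordinate steps in the direction of zero by at most $\eta(y_0+\rho)\le y_0$. So the iterates stay in this square, and no coordinate ever moves by more than $B$. A coordinate can therefore neither jump over $[-B,B]$ nor leave it. Both coordinates start positive, so $|x_t|\le B$ for $t\ge t_1$ and $|y_t|\le B$ for $t\ge t_2$.

*The coordinate $x$ becomes small.* Suppose that $x>B$ and $y-x\ge\delta$. Then $n\ge y\ge\delta\ge\rho$, and (11) gives

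$$
y^+-x^+=(y-x)\big(1+\tau(1-\rho/n)\big)\ge y-x.\tag{12}
$$

By induction, $y_t\ge x_t+\delta$ for all $t<t_1$, which also shows $t_1\le t_2$. At these times $XY\ge xy\ge B\delta\ge c$, so (9) gives $\tau Y\ge\frac c2\eta y$. This proves item 1.

*The coordinate $y$ becomes small.* If $y\ge|x|$, then $X\ge\rho/\sqrt2$. Keeping only the terms of degree two in $\rho$, we also have $X^2Y\ge\rho^2y(y^2+2x^2)/n^2\ge\rho^2y$. By (9),

$$
y-y^+=\tau X\ge\tfrac\eta2\min\{X^2Y,\ cX\},
$$

which proves (10). For $t_1\le t<t_2$ we have $y_t>B\ge|x_t|$, so $y_t$ falls by at least a fixed positive amount at each step. Hence $t_2<\infty$. ∎

### 3.3 Technical Comparison with the Original Proof

The original argument keeps $y_t$ large by tracking $y_t^2-x_t^2$, which decreases under SAM. It has to bound the accumulated decrease up to an auxiliary horizon, recover the sign of $y_t$ from a bound on its square, and check that the first phase ends before the horizon.

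Identity (12) shows that all of this decrease comes from the factor $y_t+x_t$. The other factor, $y_t-x_t$, is monotone and bounds $y_t$ from below directly, so these three steps disappear. The separate boundedness lemmas for the later phases all follow from the observation after (11).

## 4 Conclusion

The stability of SAM follows from the quadratic bounds that define smoothness and strong convexity. Its drift in the single-neuron model follows from a monotone gap and an interval that neither weight can leave.

The argument also corrects the stability theorem. For $\rho>0$, the published bound is valid precisely up to $\eta=2/(\alpha+\beta)$. From there to $2/\beta$, SAM remains stable, and its worst limiting loss is that of a two-cycle on a quadratic.

## Appendix A: Parameters in the Single-Neuron Theorem

**Hypotheses.** The formal drift theorem of Dai et al. (2023, Appendix F) takes $y_0^2-x_0^2=\gamma/\eta$ and $y_0^2=C\gamma/\eta$, with $\gamma\in[\frac12,2]$ and a constant $C\ge1$. It requires

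$$
\eta\rho+\sqrt{C\gamma\eta}\le\frac12\sqrt{\frac\gamma\eta},\qquad\frac{4\sqrt C}{c\eta}\le K\min\big\{\eta^{-3/2}\rho^{-1}\gamma^{1/2},\ \eta^{-2}\big\}.
$$

Here $K$ is an implicit constant, which their proof needs to be small enough for the first phase to end before its horizon.

Theorem 3 allows $K=1$. The first condition gives $\eta\le\frac12$. Since (9) forces $c\le2$, the second gives

$$
\rho\le\frac1{2\sqrt C}\sqrt{\frac\gamma\eta}=\frac{y_0^2-x_0^2}{2y_0}\le\delta.
$$

The same lower bound on $\delta$ yields

$$
t_1\le\Big\lceil\frac{4C}{c\eta}\Big\rceil,\qquad B\le\max\Big\{2c\sqrt{C\eta/\gamma},\ \sqrt{C\gamma\eta}+\eta\rho\Big\}.
$$

**Constants in the initial phase.** Their theorem is stated with $O(\cdot)$ and $\Omega(\cdot)$, so nothing further is needed to recover it. When $\rho=O(1)$ and $\eta$ is small, the explicit constants in their intermediate estimates can be recovered as well.

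For $t<t_1$, the update (11) multiplies $y_t^2-x_t^2$ by

$$
(1-\tau\rho/n)^2-\tau^2\ge1-2\eta\rho/\delta-\eta^2=1-O(\eta^{3/2}).
$$

We already know that $t_1=O(1/\eta)$ and that $y_t>0$ for $t<t_1$. Hence $y_t\ge(1-O(\sqrt\eta))\sqrt{\gamma/\eta}\ge\frac12\sqrt{\gamma/\eta}$ throughout this phase, and item 1 of Theorem 3 gives $x_{t+1}\le x_t-\frac c4\sqrt{\gamma\eta}$.
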